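# Learning How Long to Wait: Near-Optimal Age-of-Information Regret in the Pull Model for Any Number of Independent Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Pull model of Sang, Li and Ji, a user replicates a request to $n$ servers and decides how long to wait for fresher responses. They asked for dynamic schemes that need no knowledge of the updating processes or the response times. We give such schemes and bound their Age-of-Information (AoI) regret, over $T$ requests, against the best stopping rule that knows all distributions. The servers may all differ. We assume that ages and response times are mutually independent and i.i.d. across requests, and that the user knows a time scale beyond which the best AoI in hindsight has a negligible tail. If updates are stationary and late responses can be logged, the minimax regret is $T^{1/3}$, up to powers of $\ln T$ and with *no dependence on $n$*. For arbitrary age distributions it is $\sqrt T$ in the same sense, even if late responses are cancelled. If a server's age may depend on its own response time, regret of order $\sqrt{nT}$ is unavoidable for $T\ge n$. For exponential, uniform and Erlang distributions, among others, the time scale need not be known. The guarantees are statistical: the schemes solve a dynamic program whose size can be exponential in $n$.

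## I. Introduction

A stock quote or a sensor reading is useful only while it is recent. The Age-of-Information (AoI) [1] measures this as the time since the information in hand was generated. Sang, Li and Ji [2] introduced the *Pull* model, in which a user queries $n$ asynchronously updated servers. A later response may be fresher, but everything ages while the user waits. For identical servers with Poisson updates and exponential response times, they found the best number $k$ of responses to wait for. They closed by asking for dynamic schemes that work without knowing these distributions. The journal version [3] learns the best fixed $k$ for an exponential utility by bandit methods, and names heterogeneous servers as a difficulty.

*The best fixed $k$ is a weak benchmark.* A user can react to the time stamps it has seen and to which servers are still silent, and with two unequal servers this can lower the AoI by any factor. We therefore compete with the optimal stopping rule. That rule depends on $2n$ unknown distributions and on which of the $2^n$ sets of servers is outstanding.

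The closest results come from learning in optimal stopping. Without any learning, ski rental with falling prices gives a competitive ratio of $e/(e-1)$ [4], which allows linear regret. General methods for monotone problems with $n$ independent variables use $\tilde O(n/\varepsilon^2)$ samples [5] or have regret $\tilde O(\sqrt{nT})$ [7], [8], improving on [6]. For the prophet problem, where offers arrive in a fixed order and cannot be recalled, Jin, Kesselheim, Ma and Singla [9] removed $n$ from the sample complexity. Wang [10] studies the optimal regret of that problem when only the offers up to the stopping time are seen. Its optimal rule is one threshold per offer. In the Pull model the arrival times must also be learned, and a server that is rarely slow gives little data on what to do when it is.

We make three contributions, all under the independence assumptions of Section II.

*First*, for stationary updates and logged responses, we obtain regret $O(T^{1/3}\ln^3T)$, up to a time scale and a tail term, for any number of heterogeneous servers. The exponent comes from a property of age itself. *The age seen by a request has a non-increasing density, and this makes near-ties between waiting and stopping rare.* Thus a margin condition, which is usually an assumption [11], [12], holds automatically.

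*Second*, for arbitrary ages, and when stopping cancels the outstanding responses, we obtain regret $O(\sqrt T\ln^2T)$ in the same sense.

*Third*, we show that both exponents are optimal in their classes. We also show that the bounds can be free of $n$ only because each server's age is independent of its response time.

We take from [9] the idea of summing estimation errors as a martingale in reverse time. Other borrowed ideas are credited where they are used.

Section II gives the model. Sections III and IV develop the common tools. Sections V and VI prove the upper bounds, and Section VII the lower bounds. Section VIII gives extensions, and Section IX concludes.

## II. System Model

A request reaches all $n$ servers at time $0$. Server $i$ then holds information of age $X_i\ge0$, and its response arrives at time $R_i\ge0$, revealing $i$ and $X_i$. The $2n$ variables are independent, with unknown laws that may differ between servers. If the user stops at time $s$, its AoI is
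$$\Delta(s)=s+\min\{X_i:R_i\le s\},$$
where $\min\emptyset=\infty$. Let $\mathrm{OPT}$ be the infimum of the expected AoI over all stopping rules, possibly randomized, that know the laws.

The user issues $T\ge8$ requests, with $T$ known, and the variables are i.i.d. across requests. As in the bandit formulation of [3], this idealizes requests that are far apart. The regret $\mathrm{Reg}(T)$ is the expected total AoI minus $T\cdot\mathrm{OPT}$. Under *logging*, responses that arrive after the decision are recorded for later use. Under *cancellation*, they are never seen.

Let $F_i(x)=\mathbb P(X_i\le x)$. We say that updates are *stationary* if every $F_i$ is concave on $[0,\infty)$. This holds whenever the age is the time since the last point of a stationary point process, such as the Poisson process of [2]. Indeed, $F_i(x+y)-F_i(x)$ is then the probability of an update in $[-y,0)$ and none in $[0,x]$, which does not increase with $x$.

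The best AoI in hindsight is $\Delta^\circ=\min_i(R_i+X_i)$, and we assume $\mathbb E\Delta^\circ<\infty$. Our schemes take a time scale $d>0$ as input, and the bounds contain the tail term
$$\psi(d)=\mathbb E\big[\Delta^\circ\mathbf 1\{\Delta^\circ>d\}\big].$$
This term is negligible when $\psi(d)=O(d/T)$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

*Remark.* Take two servers with exponential variables, where $\mathbb ER_1=\mathbb EX_1=1$, $\mathbb ER_2=1/\varepsilon$, $\mathbb EX_2=1/\varepsilon^2$ and $\varepsilon\le1$. Waiting for server 1 costs at most $2$. Waiting for a fixed number of responses, one or two, costs at least $1/(2\varepsilon)$.

Two questions arise. *How fast can the user approach $\mathrm{OPT}$? Does learning become slower as servers are added?*

## III. Expected AoI of a Stopping Rule

In this section we reduce the problem to finitely many steps and express the cost of any rule through an estimated model. In the proofs of Sections III–VI, the time unit is chosen so that $d=1/4$. Put
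$$\delta=1/T,\qquad H=\lceil T\ln T\rceil,\qquad D=H\delta,\qquad L=\lceil10\log_2T\rceil .$$
Then $H\le T^2$, $\ln T\le D\lesssim\ln T$ and $D+1\le T$.

**Slots and steps.** Server $i$ responds in slot $\bar R_i=\max\{1,\lceil R_i/\delta\rceil\}$ with capped age $\bar X_i=X_i\wedge1$, whose law is $\mu_i$. From now on $k$ denotes a *step* $(t,i)$, with $t\le H$ and $i\le n$. Steps are numbered $1,\dots,nH$ in lexicographic order.

If server $i$ is outstanding, step $(t,i)$ reveals an outcome: $\bar X_i$ if $\bar R_i=t$, and $\bot$ otherwise. Given the past, this outcome has law
$$\nu_k^*=(1-h_k)\delta_\bot+h_k\mu_i,\qquad h_k=\mathbb P(\bar R_i=t\mid\bar R_i\ge t),$$
where $\delta_\bot$ is a point mass and $h_k=0$ if the condition has probability zero.

After step $k$, let $S_k$ be the set of outstanding servers and $M_k$ the least capped age received, with $M_0=1$. Let $\mathcal F_k$ contain everything revealed so far and any private randomness. Write $S[t]=S_{tn}$ and $M[t]=M_{tn}$.

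A *slot rule* $\tau$ stops at the end of one of the slots $1,\dots,H$ and pays $Y_\tau$, where $Y_t=t\delta+M[t]$. Its excess cost is $r(\tau)=\mathbb EY_\tau-\min_{\tau'}\mathbb EY_{\tau'}$.

Let $\rho=\min_i\max\{R_i,X_i\}\le\Delta^\circ$. This is the first time $s$ at which an age at most $s$ is in hand. To execute $\tau$, the user stops at time $\tau\delta$ if $M[\tau]<1$, and at time $\max\{\tau\delta,\rho\}$ otherwise.

**Lemma 1.** *Executing $\tau$ gives expected AoI at most $\mathrm{OPT}+r(\tau)+2\psi(d)+O(T^{-1}\ln T)$.*

*Proof.* If $M[\tau]<1$, the AoI equals $Y_\tau$. Otherwise it is at most $\tau\delta+2\rho\le Y_\tau+2\Delta^\circ\mathbf 1\{\Delta^\circ>d\}$.

It remains to compare $\min\mathbb EY_\tau$ with $\mathrm{OPT}$. Take any finite stopping time $s$ and cap the age term at $1$, which does not raise its cost. As in ski rental [13], impose an independent deadline $u$ with density $e^u/(e^D-1)$ on $[0,D]$. This adds at most $(1+u-s)\mathbf 1\{u<s\}$. With $s'=s\wedge D$,
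$$\int_0^{s'}(1+u-s)e^u\,du\le\int_0^{s'}(1+u-s')e^u\,du=s'\le D .$$
So the deadline adds at most $D/(T-1)$ in expectation. Rounding up to the end of a slot adds at most $\delta$. ∎

**Discarding stale responses.** Both schemes observe their first request through slot $H$. Let $x_t$ be the $L$-th smallest capped age received by the end of slot $t$ in that request, or $1$ if there are fewer than $L$ responses. Then $x_1\ge\dots\ge x_H$. Define
$$c_t(y)=t\delta+(y\wedge x_t),\qquad Y'_t=c_t(M[t]).$$
A response in slot $t\le H$ is *relevant* if its capped age is below $x_t$. Other responses never affect $Y'$.

Given $(x_t)$, let $\zeta$ be the probability that $Y_t\ne Y_t'$ for some $t$ in a fresh request. Let $\omega_i$ be the probability that server $i$ gives a relevant response in such a request.

**Lemma 2.** *$\mathbb E\zeta\le H2^{-L}$ and $\mathbb E\sum_i\omega_i\le HL$.*

*Proof.* Fix $t$. In the first request let $\xi_i=\bar X_i$ if $\bar R_i\le t$, and $\xi_i=1$ otherwise. Define $\xi_i'$ likewise in a fresh request.

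If $Y_t\ne Y_t'$, at least $L$ of the $\xi_i$ lie below $\min_j\xi_j'$. Condition on the unordered pairs $\{\xi_i,\xi_i'\}$ and choose the $L$ pairs with the smallest minima. Each must have $\xi_i<\xi_i'$, which has probability at most $2^{-L}$.

If $\xi_i'<x_t$, fewer than $L$ of the $\xi_j$ with $j\ne i$ are at most $\xi_i'$. The probability of this event is unchanged when $\xi_i'$ is replaced by $\xi_i$. After that replacement, the event holds for at most $L$ indices $i$. Hence $\sum_i\mathbb P(\xi_i'<x_t)\le L$. Summing both bounds over $t$ proves the lemma. ∎

**Models.** A *model* assigns a law $\nu_k$ on $[0,1]\cup\{\bot\}$ to each step, with servers acting independently. Let $W_k(S,y)$ be its optimal expected cost, for the costs $c_t$, from state $(S,y)$ after step $k$. Let $V_k(S,y)$ be the optimal cost of continuing.

Explicitly, $W_{nH}=V_{nH}=c_H$. For $k=(t,i)$,
$$V_{k-1}(S,y)=W_k(S,y)+\mathbf 1\{i\in S\}\int J_k\,d\nu_k,$$
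$$J_k(x)=W_k(S\setminus\{i\},y\wedge x)-W_k(S,y),\qquad J_k(\bot)=0 .$$
At the end of a slot $W_{tn}=\min\{c_t,V_{tn}\}$, and otherwise $W_k=V_k$.

For $i\in S$, let $I_k(y)$ be the model expectation of $(y-x)^+$, where $x$ is the age that server $i$ delivers after slot $t$. No delivery counts as zero. Then
$$-(y-x)^+\le J_k(x)\le I_k(y).\tag{1}$$
Indeed, replacing $y$ by $y\wedge x$ lowers every cost by an amount in $[0,(y-x)^+]$. Removing server $i$ raises the optimal cost by an amount in $[0,I_k(y)]$, because a rule can simulate that independent server and lose only the use of its response.

Now fix a model and run an independent *test request* under the true laws. We write $\mathbb E'$ for expectation over this request with all data held fixed. Evaluate $W$ and $V$ along the request, and evaluate $J_k$ at $(S_{k-1},M_{k-1})$. Define
$$A_t=\sum_{1\le u<t}(V_{un}-Y'_u)^+,\qquad G_t=A_t+(Y'_t-V_{tn})^+,$$
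$$e_k=\mathbf 1\{i\in S_{k-1}\}\int J_k\,d(\nu_k^*-\nu_k),\qquad \mathcal E_t=\sum_{k\le tn}e_k .$$
Thus $A_t$ is the estimated loss from waiting too long, and $G_t$ adds the estimated loss from stopping now. One more slot costs at most $\delta$, so $A_t\le D$ and $G_t\le D+1$. The *greedy rule* $\hat\tau$ stops at the first $t$ with $Y_t'\le V_{tn}$, and has $G_{\hat\tau}=0$.

**Lemma 3.** *For every model and every slot rule, $\mathbb E'Y'_\tau=W_0+\mathbb E'G_\tau+\mathbb E'\mathcal E_\tau$.*

*Proof.* Write $W_k-W_{k-1}=(W_k-V_{k-1})+(V_{k-1}-W_{k-1})$ and sum over $k\le\tau n$. The first bracket has mean $e_k$ given $\mathcal F_{k-1}$, and $\{k\le\tau n\}\in\mathcal F_{k-1}$. The second brackets sum to $A_\tau$. Finally, $Y'_\tau-W_{\tau n}=(Y'_\tau-V_{\tau n})^+$. ∎

## IV. Estimating the Servers

After the first request, both schemes run in phases $j=0,1,\dots$. Phase $j$ uses one slot rule for $N=2^j$ *pilot* requests followed by $N$ *main* requests. Phase $0$ uses $\tau=H$. Each completed phase yields a model built from its own data.

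A request is *observed* through slot $H$ under logging, and through slot $\tau$ under cancellation. It *visits* step $(t,i)$ if it is observed through slot $t$ and $\bar R_i\ge t$. Let $a_k$ and $b_k$ count the pilot and main visits to step $k$. Given the past, they are independent $\mathrm{Bin}(N,p_k)$ variables, where $p_k$ is the probability of a visit. Set
$$m_k=(\lfloor a_k/2\rfloor-L)^+,\qquad\theta=\frac{2L+4}{N}.$$
Since $a_k+1\le2(m_k+L)+2$,
$$\frac1{m_k\vee1}\le\frac{2L+4}{a_k+1}.\tag{2}$$

In the *plain model*, $\nu_k$ is the empirical law of the first $m_k$ main outcomes at step $k$. Missing outcomes are recorded as $\bot$, and $\nu_k=\delta_\bot$ if $m_k=0$.

The *pooled model* is used only under logging. Call step $k$ *late* if $a_k\le N/2$. The late steps of a server form a final segment of its steps. If server $i$ has a late step, at least $N/2$ of its pilot responses precede the first one. Let $\hat\mu_i$ be the empirical law of their capped ages. At each late step, replace the plain law by $(1-\hat h_k)\delta_\bot+\hat h_k\hat\mu_i$, where $\hat h_k$ is its response probability. In the plain model, no step is called late.

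For the analysis, the *ideal* version of either model fills each missing outcome with an independent draw from $\nu_k^*$. Whether a request visits a step is decided before the outcome is revealed. The main requests can therefore be generated by reading from one pre-drawn i.i.d. list per step. The ideal model uses the first $m_k$ entries of list $k$, and the lists are independent of one another and of the pilot.

**Lemma 4.** *The actual and ideal models have the same functions $W$ and $V$, except with probability $O(T^{-4})$.*

*Proof.* Condition on the past. Call a server *short* if $b_k<m_k$ at one of its steps. Call it *marked* if it gives a relevant response in some request of the phase, or has a relevant filled-in outcome.

An unmarked server never affects the cost in either model. This includes its pooled ages, since they come from earlier slots and $x_t$ is non-increasing. A server that is not short has the same laws in both models. So it suffices to bound the probability that some server is both short and marked.

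We have $\mathbb E\,2^{a_k/2-b_k}=[(1+(\sqrt2-1)p_k)(1-p_k/2)]^N\le1$. Let $\Omega_{i\ell}$ be the event that $a_k/2-b_k>L-1$ at some step of server $i$ when request $\ell$ is left out of the counts. It is independent of request $\ell$ and holds whenever $i$ is short. It also implies $a_k/2-b_k>L-2$ for the full counts, so $\mathbb P(\Omega_{i\ell})\le4H2^{-L}$.

Thus $i$ is short and marked by a real response with probability at most $2N\omega_i\cdot4H2^{-L}$. At most $a_k$ outcomes are filled in at step $k$. So $i$ is short and marked by a filled-in outcome with probability at most
$$\sum_{k=(t,i)}\nu_k^*([0,x_t))\,\mathbb E[a_k\mathbf 1\{i\text{ short}\}]\le\sum_{k=(t,i)}\nu_k^*([0,x_t))\,Np_k\,4H2^{-L}\le N\omega_i\,4H2^{-L}.$$
By Lemma 2, the total over $i$ has expectation at most $12NH^2L2^{-L}\lesssim T^{-4}$. ∎

We charge the error at each step to the expected gain in freshness at that step. Define
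$$w_i(y)=\mathbb E(y-\bar X_i)^+=\int_0^yF_i(x)\,dx,\qquad g_k=\mathbf 1\{i\in S_{k-1}\}\,h_k\,w_i(M_{k-1}).$$
Then $g_k=\mathbb E'[M_{k-1}-M_k\mid\mathcal F_{k-1}]$, and therefore
$$\mathbb E'\Big[\sum_{l\ge k}g_l\,\Big|\,\mathcal F_{k-1}\Big]\le1.\tag{3}$$

Let $\mathcal H$ be generated by everything before the phase, the visits of the pilot requests, and the test request. Under logging, visits depend only on response times. Given $\mathcal H$, the pooled ages are therefore still independent with laws $\mu_i$.

**Lemma 5.** *In an ideal model, $|e_k|\le g_k$ if $m_k=0$. If $m_k\ge1$ and $k$ is not late, then $e_k$ has mean zero given $\mathcal H$, the pooled ages and the lists of later steps, and $\mathbb E[e_k^2\mid\mathcal H]\le2g_k/m_k$.*

*Proof.* Assume $i\in S_{k-1}$ and put $y=M_{k-1}$. If $m_k=0$, all later steps of server $i$ also have sample size zero. Then $I_k=0$, and (1) gives the first claim.

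Otherwise, $J_k$ is determined by the conditioning, and $e_k$ is the error of an average of $m_k$ independent values of $J_k$. By (1), $J_k(x)^2\le(y-x)^++I_k(y)$. Moreover,
$$I_k(y)=\sum_{u>t}\ \prod_{t<v<u}\nu_{(v,i)}(\bot)\int_{[0,1]}(y-x)^+\,\nu_{(u,i)}(dx).$$
Put $h'_v=h_{(v,i)}\mathbf 1\{m_{(v,i)}\ge1\}$. Given $\mathcal H$, the factors of each term are independent, with means $1-h'_v$ and $h'_uw_i(y)$. Hence $\mathbb E[I_k(y)\mid\mathcal H]\le w_i(y)$, and the variance is at most $2h_kw_i(y)/m_k$. ∎

Let $q_t$ be the probability, given the outcomes of the test request, that it would be observed through slot $t$ in the current phase. It is non-increasing in $t$ and known before slot $t$. Under logging $q_t=1$. Write $q_k=q_t$ for $k=(t,i)$. The next lemma is the reason that $n$ disappears.

**Lemma 6.** *Given the past, $\displaystyle\sum_k\mathbb E'[q_kg_k]\ \mathbb E\frac1{m_k\vee1}\lesssim\frac{\ln^3T}{N}$.*

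*Proof.* A binomial variable satisfies $\mathbb E[1/(a_k+1)]\le1/(Np_k)$. By (2), the second factor is thus at most $\min\{1,\theta/p_k\}$. Put $\pi_k(x)=\mathbb P(i\in S_{k-1},\,M_{k-1}>x)$. Since $p_k=\mathbb E'[q_k\mathbf 1\{i\in S_{k-1}\}]$,
$$\mathbb E'[q_kg_k]\le h_k\int_0^1F_i(x)\min\{p_k,\pi_k(x)\}\,dx .$$
The sum is therefore at most $\int_0^1\sum_kh_kF_i(x)\min\{\theta,\pi_k(x)\}\,dx$.

Let $\alpha=1/\ln T\le1$. As $\theta\ge1/T$, we have $\min\{\theta,\pi\}\le\theta^{1-\alpha}\pi^\alpha\le e\theta\pi^\alpha$. It remains to prove, for $0\le x<1$, that
$$\sum_kh_kF_i(x)\pi_k(x)^\alpha\le\alpha^{-2}.\tag{4}$$

Write $F_j=F_j(x)$ and $s_j=\mathbb P(j\in S_{k-1})$. Ages are independent of response times, so
$$\pi_k(x)=s_i\prod_{j\ne i}\big(1-F_j(1-s_j)\big).$$
Put $\phi_j=1-\alpha F_j(1-s_j^\alpha)$. The inequalities $(1-z)^\alpha\le1-\alpha z$ and $s_j^\alpha\ge s_j$ give $(1-F_j(1-s_j))^\alpha\le\phi_j$.

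Step $k$ replaces $s_i$ by $(1-h_k)s_i$ and changes no other $s_j$. It lowers $s_i^\alpha$ by at least $\alpha h_ks_i^\alpha$, so it lowers $\prod_j\phi_j$ by at least $\alpha^2h_kF_i\pi_k(x)^\alpha$. This product starts at $1$ and stays nonnegative, which proves (4). ∎

## V. Learning under Stationary Updates

**Scheme 1.** In each phase $j\ge1$, use the greedy rule of the pooled model from phase $j-1$.

Theorem 1 is our main result.

**Theorem 1.** *In the model of Section II, suppose that updates are stationary and responses are logged. For every $n$ and every $d>0$, Scheme 1 satisfies*
$$\mathrm{Reg}(T)\lesssim d\,T^{1/3}\ln^3T+T\psi(d).$$

Let $\tau^*$ be the earliest optimal slot rule for $Y$, and measure the distance from it by
$$\mathrm{dist}(\tau)=\mathbb E'\big|M[\tau]-M[\tau^*]\big|.$$
We follow the localization method of [11]. We show that a rule with small excess cost is close to $\tau^*$, and that nearby rules have nearly the same estimation error. Put $\bar p=\mathbb P(\Delta^\circ>d)$.

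**Lemma 7.** *If updates are stationary, then for every slot rule $\tau$ and every $\eta\in(0,1/2]$,*
$$\mathrm{dist}(\tau)\le D(4\eta+2\bar p)+3r(\tau)/\eta .$$

*Proof.* Give waiting a price $\lambda>0$. Let $\tau^\lambda$ be the earliest minimizer of $f^\lambda(\tau)=\mathbb E'[\lambda\delta\tau+M[\tau]]$.

We first compare thresholds. For $t<H$, the gain from continuing in state $(S,y)$ is
$$\Gamma_t^\lambda(S,y)=\sup_{\tau>t}\mathbb E'\big[(y-M'_\tau)^+-\lambda\delta(\tau-t)\,\big|\,S[t]=S\big].$$
Here $M'_\tau$ is the least capped age received in slots $t+1,\dots,\tau$, or $1$ if there is none. The gain is continuous and non-decreasing in $y$, negative at $y=0$, and non-increasing in $\lambda$. So $\tau^\lambda$ stops as soon as $M[t]\le y_t^\lambda(S[t])$, for thresholds in $[0,1]$ that are non-decreasing in $\lambda$.

Put $\tau^-=\tau^{1+\eta}$ and $\tau^+=\tau^{1-\eta}$, so that $\tau^-\le\tau^*\le\tau^+$. Let $\kappa=(1+\eta)/(1-\eta)\le1+4\eta$. Since $(y-x)^+\ge\kappa(y/\kappa-x)^+$, we have $\Gamma_t^{1+\eta}(S,y)\ge\kappa\,\Gamma_t^{1-\eta}(S,y/\kappa)$. Hence
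$$y_t^{1+\eta}(S)\le\kappa\,y_t^{1-\eta}(S).$$

Next we use stationarity. Fix $t<H$ and condition on all response times. For each $i$ with $\bar R_i\le t$, the number $z_i=\max_{\bar R_i\le u\le t}y_u^{1-\eta}(S[u])$ is then fixed. Suppose $\tau^-\le t<\tau^+$ and $M[\tau^-]<1$. Then all these servers have $X_i>z_i$, and one of them has $X_i\le\kappa z_i$. Concavity gives $F_i(\kappa z_i)\le\kappa F_i(z_i)$. So this event has probability at most
$$(\kappa-1)\sum_iF_i(z_i)\prod_{j\ne i}(1-F_j(z_j))\le4\eta,$$
because the sum is the probability that exactly one of these servers has $X_i\le z_i$.

Now let $P=\mathbb P(M[\tau^-]=1)$. On that event, modify $\tau^-$ to wait at least until slot $\lceil T/4\rceil$. The extra waiting costs at most $(1+\eta)/4\le3/8$. If $\Delta^\circ\le1/4$, the age falls by at least $3/4$. Optimality of $\tau^-$ gives $\frac34(P-\bar p)\le\frac38P$, so $P\le2\bar p$. Summing over $t$,
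$$\delta\,\mathbb E'(\tau^+-\tau^-)\le D(4\eta+2\bar p).\tag{5}$$

Finally, take any $\tau$. For any two rules, $f^\lambda(\tau\wedge\tau')+f^\lambda(\tau\vee\tau')=f^\lambda(\tau)+f^\lambda(\tau')$. Optimality of $\tau^\pm$ therefore gives
$$f^{1-\eta}(\tau)\ge f^{1-\eta}(\tau\wedge\tau^+),\qquad f^{1+\eta}(\tau)\ge f^{1+\eta}(\tau\vee\tau^-).$$
Rewriting these in terms of $f^1$ yields
$$r(\tau)\ge\eta\delta\,\mathbb E'(\tau-\tau^+)^+,\qquad r(\tau)\ge\eta\delta\,\mathbb E'(\tau^--\tau)^+ .$$
With (5), we get $\delta\,\mathbb E'|\tau-\tau^*|\le D(4\eta+2\bar p)+2r(\tau)/\eta$. Since $r(\tau\wedge\tau^*)+r(\tau\vee\tau^*)=r(\tau)$,
$$\mathrm{dist}(\tau)=\delta\,\mathbb E'|\tau-\tau^*|+r(\tau\wedge\tau^*)-r(\tau\vee\tau^*)\le\delta\,\mathbb E'|\tau-\tau^*|+r(\tau).$$
The lemma follows. ∎

**Lemma 8.** *For the ideal pooled model there are $Z,Z'\ge0$, with $\mathbb EZ,\ \mathbb EZ'\lesssim N^{-1}\ln^3T$, such that all slot rules simultaneously satisfy*
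$$\big|\mathbb E'[\mathcal E_\tau-\mathcal E_{\tau^*}]\big|\le Z'+\sqrt{Z\,(\mathrm{dist}(\tau)+1/T)} .$$

*Proof.* By Lemma 5, the steps with $m_k=0$ contribute at most $Z'=\sum_{k:m_k=0}\mathbb E'g_k$. Lemma 6 bounds $\mathbb EZ'$.

*Two martingales.* Let $\chi_k$ indicate that server $i$ responds at step $k$ of the test request. If $m_k=0$, put $e_k^1=e_k^2=0$. If $m_k\ge1$ and $k$ is not late, put $e_k^1=e_k$ and $e_k^2=0$. At the remaining steps, put
$$e_k^1=\mathbf 1\{i\in S_{k-1}\}(h_k-\hat h_k)\int J_k\,d\hat\mu_i,\qquad e_k^2=\chi_k\int J_k\,d(\mu_i-\hat\mu_i).$$
When $m_k\ge1$ we have $\mathbb E'[e_k^1+e_k^2\mid\mathcal F_{k-1}]=e_k$. So we may replace $e_k$ by $e_k^1+e_k^2$ in the expected sums.

Condition on $\mathcal H$ and write $w=w_i(M_{k-1})$. Reveal the pooled ages, and then the lists in decreasing order of $k$. In this order the $e_k^1$ are martingale differences. At a step that is not late, Lemma 5 and (2) bound the variance by $4\theta g_k$.

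At a late step, let $\hat w=\int(M_{k-1}-x)^+\hat\mu_i(dx)$. All later steps of server $i$ are late, so $I_k(M_{k-1})\le\hat w$. By (1), $|\int J_k\,d\hat\mu_i|\le\hat w$. Also $\mathbb E[\hat w^2\mid\mathcal H]\le w^2+2w/N$. So the variance of $e_k^1$ is at most $g_k(w/m_k+2/N)$.

For $e_k^2$ we use another order. Reveal all lists, and then the $\hat\mu_i$ in decreasing order of the servers' response steps in the test request, starting with servers that do not respond by slot $H$. The constant $W_k(S_{k-1},M_{k-1})$ cancels in $e_k^2$. When $\chi_k=1$, the remaining function $W_k(S_{k-1}\setminus\{i\},\cdot)$ involves only servers that respond later. So the $e_k^2$ are martingale differences too. That function is $1$-Lipschitz, so the variance is at most $2\chi_kw/N$.

Both variances are thus at most $\sigma\bar g_k$, where
$$\bar g_k=g_k+\chi_kw_i(M_{k-1}),\qquad\sigma=4\theta+\max\Big\{\frac{w_i(M_{k-1})}{m_k}:k\text{ late},\ m_k\ge1,\ i\in S_{k-1}\Big\}.$$
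An empty maximum is $0$.

*The mean of $\sigma$.* Let $\bar R_i^\ell$ be the response slot of server $i$ in pilot request $\ell$. Let $M^{-i}$ be the running minimum of the test request computed without server $i$. Let $u_{i\ell}$ be $w_i(M^{-i})$ evaluated just before step $(\bar R_i^\ell,i)$, or $0$ if $\bar R_i^\ell>H$. Put
$$n_{i\ell}=1+\#\{\ell'\ne\ell:\bar R_i^{\ell'}\ge\bar R_i\},$$
where $\bar R_i$ belongs to the test request.

Consider a step $k=(t,i)$ in the maximum. At least $N/2$ pilot requests have $\bar R_i^\ell<t$, and for each of them $w_i(M_{k-1})\le u_{i\ell}$. Also $a_k+1\ge n_{i\ell}$ for all $\ell$, because $\bar R_i\ge t$. By (2),
$$\sigma\le4\theta+2\theta\sum_{\ell=1}^N\sum_iu_{i\ell}/n_{i\ell}.$$
The variables $u_{i\ell}$ and $n_{i\ell}$ are independent. Exchangeability gives $\mathbb E[1/n_{i\ell}]\le(1+\ln N)/N$. By (3), $\sum_i\mathbb Eu_{i\ell}=\sum_k\mathbb E'g_k\le1$. Hence $\mathbb E\sigma\lesssim N^{-1}\ln^2T$.

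*Localization.* Let $U_t$ and $Q_t$ be the sums of $e_k^1+e_k^2$ and of $\bar g_k$ over $n(t\wedge\tau^*)<k\le n(t\vee\tau^*)$. Let $Q=\sum_k\bar g_k$. Given $\mathcal H$, the set $\{t:Q_t\le v\}$ is a fixed interval around $\tau^*$. The steps between its endpoints have total weight $\bar g$ at most $2v$. A sum over consecutive steps is a difference of two tail sums, so Doob's inequality for each martingale gives
$$\mathbb E\Big[\max_{t:Q_t\le v}U_t^2\,\Big|\,\mathcal H\Big]\lesssim\sigma v .$$
Apply this with $v=2^j/T$ for $0\le j\le\lceil\log_2(1+TQ)\rceil$. We obtain
$$\mathbb E\Big[\max_t\frac{U_t^2}{Q_t+1/T}\,\Big|\,\mathcal H\Big]\lesssim\sigma\ln(2+TQ)\le\sigma\,(2\ln T+Q/T).$$
Since $\sigma\le4\theta+1$ and $\mathbb EQ\le2$, the variable $Z=2\,\mathbb E'\max_tU_t^2/(Q_t+1/T)$ has $\mathbb EZ\lesssim N^{-1}\ln^3T$.

Whether step $k$ lies between $\tau$ and $\tau^*$ is $\mathcal F_{k-1}$-measurable, so $\mathbb E'Q_\tau=2\,\mathrm{dist}(\tau)$. Cauchy–Schwarz now gives $\mathbb E'|U_\tau|\le\sqrt{Z(\mathrm{dist}(\tau)+1/T)}$. ∎

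*Proof of Theorem 1.* Let $r$ be the excess cost of the greedy rule of the ideal model from a phase of size $N$. Apply Lemma 3 to $\hat\tau$ and $\tau^*$, using $G_{\hat\tau}=0\le G_{\tau^*}$ and $0\le Y-Y'\le1$. Lemmas 7 and 8 give
$$r\le\zeta+Z'+\sqrt{Z\,\big(3r/\eta+D(4\eta+2\bar p)+1/T\big)} .$$
Using $\sqrt{Zy}\le\eta y/6+3Z/(2\eta)$ and moving $r/2$ to the left,
$$r\lesssim\zeta+Z'+Z/\eta+D\eta^2+D\eta\bar p+1/T .$$
Take $\eta=N^{-1/3}/2$. Then $\mathbb Er\lesssim N^{-2/3}\ln^3T+\bar pN^{-1/3}\ln T$. Excess costs never exceed $D+1$, so by Lemma 4 the same bound holds for the actual model.

This rule is used for at most $4N$ requests. Summing over $N=2^j\le T$ gives $O(T^{1/3}\ln^3T+T\bar p)$. The first three requests add $O(\ln T)$. Finally, use $\bar p\le\psi(d)/d$, apply Lemma 1, and restore the time unit. ∎

*Remark.* Nothing was assumed about the shape of the response time distributions. Stationarity enters only through the inequality $F_i(\kappa z)\le\kappa F_i(z)$.

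## VI. Learning with Cancellation

Under cancellation, the user must sometimes wait longer than seems best. We give each request a random budget for doing so. This adapts inverse-gap weighting [14], and the phase-by-phase analysis of [15], to the accumulated loss $A_t$.

**Scheme 2.** Put $\gamma_j=2^{j/2}/\ln T$. In phase $j\ge1$, compute $A_t$ from the plain model of phase $j-1$. For each request draw $\Lambda\ge0$ with $\mathbb P(\Lambda\ge a)=1/(1+\gamma_ja)$. Stop at the last slot $t\le H$ with $A_t\le\Lambda$.

Call this rule $\tau_j$. It is a slot rule, since $A_{t+1}$ is known at the end of slot $t$. It has $q_t=1/(1+\gamma_jA_t)$. It stops only when $V_{tn}\ge Y_t'$, so $G_{\tau_j}=A_{\tau_j}\le\Lambda\wedge D$. Hence
$$\mathbb E'G_{\tau_j}\le\frac{\ln(1+\gamma_jD)}{\gamma_j}\lesssim2^{-j/2}\ln^2T.\tag{6}$$

**Theorem 2.** *In the model of Section II, with arbitrary age distributions and under cancellation, Scheme 2 satisfies, for every $n$ and every $d>0$,*
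$$\mathrm{Reg}(T)\lesssim d\sqrt T\ln^2T+T\psi(d).$$

*Proof.* Let $K_j(\tau)=\mathbb E'[1/q_\tau]$, where $q$ belongs to phase $j$ and is evaluated at slot $\tau$. We first show that the model built from that phase satisfies
$$\big|\mathbb E'Y'_\tau-W_0-\mathbb E'G_\tau\big|\le\sqrt{Z_jK_j(\tau)}\quad\text{for all }\tau,\qquad\mathbb EZ_j\lesssim2^{-j}\ln^3T.\tag{7}$$

In the ideal model, put $U=\max_k|\sum_{l\le k}\sqrt{q_l}\,e_l|$. Since $q$ is non-increasing, summation by parts gives $\sqrt{q_t}\,|\mathcal E_t|\le2U$. By Lemma 3 and Cauchy–Schwarz, the first part of (7) holds with $Z_j=4\,\mathbb E'U^2$.

Split the sum according to whether $m_k\ge1$. By Lemma 5 and Doob's inequality in decreasing order of $k$, the steps with $m_k\ge1$ contribute $O(\sum_kq_kg_k/m_k)$ to $\mathbb E[U^2\mid\mathcal H]$. For the other steps, Lemma 5 and (3) give
$$\mathbb E'\Big(\sum_{k:m_k=0}\sqrt{q_k}\,|e_k|\Big)^2\le2\,\mathbb E'\sum_{k:m_k=0}q_kg_k\sum_{l\ge k}g_l\le2\sum_{k:m_k=0}\mathbb E'[q_kg_k].$$
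Lemma 6 now bounds $\mathbb EZ_j$. On the exceptional event of Lemma 4, take $Z_j=4T^2$ instead. This suffices because $K_j\ge1$ and the left side of (7) is at most $2(D+1)$. So (7) holds for the actual model.

Let $r'(\tau)=\mathbb E'Y'_\tau-\min_{\tau'}\mathbb E'Y'_{\tau'}$. Define
$$\beta_0=1/\gamma_0,\qquad\varepsilon_j=\beta_j/8+2\gamma_jZ_j,\qquad\beta_{j+1}=1/\gamma_{j+1}+2\varepsilon_j .$$
We prove by induction that
$$K_j(\tau)\le\gamma_j\big(\beta_j+2r'(\tau)\big)\quad\text{for all }\tau.\tag{8}$$
This holds for $j=0$, where $q\equiv1$. Assume it for $j$, and put $\Theta=W_0-\min_\tau\mathbb E'Y'_\tau$. By (7) and $\sqrt{ZK}\le K/(8\gamma_j)+2\gamma_jZ$,
$$\big|r'(\tau)-\Theta-\mathbb E'G_\tau\big|\le r'(\tau)/4+\varepsilon_j .$$
An optimal rule for $Y'$ gives $\Theta\le\varepsilon_j$, and the greedy rule gives $\Theta\ge-\varepsilon_j$. Therefore
$$\tfrac34r'(\tau)-2\varepsilon_j\le\mathbb E'G_\tau\le\tfrac54r'(\tau)+2\varepsilon_j.\tag{9}$$
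Since $K_{j+1}(\tau)=1+\gamma_{j+1}\mathbb E'A_\tau$ and $A_\tau\le G_\tau$, the upper bound in (9) proves (8) for $j+1$.

By (7), the numbers $B_j=2^{j/2}\,\mathbb E\beta_j$ satisfy $B_{j+1}\le(\sqrt2/4)B_j+O(\ln^2T)$. Hence $B_j\lesssim\ln^2T$. The lower bound in (9), together with (6), gives $\mathbb E\,r'(\tau_{j+1})\lesssim2^{-j/2}\ln^2T$.

Finally, $r\le r'+\zeta$. Summing over the phases and applying Lemmas 1 and 2 completes the proof. ∎

## VII. Lower Bounds

**Theorem 3.** *There is an absolute $c>0$ such that the following hold for every $T$ and every scheme, even under logging.*

*(i) Some two-server instance with Poisson updates and $\psi(5)\le1/T$ has $\mathrm{Reg}(T)\ge cT^{1/3}$.*

*(ii) Some two-server instance with $\Delta^\circ\le1$, whose updates are not stationary, has $\mathrm{Reg}(T)\ge c\sqrt T$.*

*(iii) Let $T\ge n\ge2$, and allow $X_i$ to depend on $R_i$ while the servers stay independent. Then some $n$-server instance with $\Delta^\circ\le3/2$ has $\mathrm{Reg}(T)\ge c\sqrt{nT}$.*

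*Proof.* We use Assouad's method [16]. The instance is indexed by independent uniform bits. Suppose that flipping any one bit changes the law of a request by Kullback–Leibler divergence at most $1/(2T)$. By Pinsker's inequality, any guess of that bit from at most $T$ requests is then wrong with probability at least $1/4$. The divergence between Bernoulli laws with means $h$ and $h'$ is at most $(h-h')^2/(h'(1-h'))$.

(i) Let $B=\lceil2T^{1/3}\rceil$, take bits $v_1,\dots,v_B$, and put $s_j=1+(j-1+v_j)/B$. Server 1 responds at once, and $X_1$ is exponential with mean $1$. For now let $X_2=0$. If server 2 is still outstanding at time $j/(2B)$, for $1\le j\le B$, it responds then with probability $1/(2Bs_j)$. If it misses all these times, it responds at time $4$. Flipping a bit gives divergence at most $2/B^3\le1/(2T)$.

Condition on $X_1=x\in[1,2]$, the earlier requests and the user's randomness. Once server 2 responds, it is best to stop, so the decision amounts to a deadline. Rounding it down to $a/(2B)$, with $a\in\{0,\dots,B\}$, does not raise the cost. The expected AoI is then
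$$x+\frac1{2B}\sum_{j\le a}\mathbb P\Big(R_2\ge\frac j{2B}\Big)\Big(1-\frac x{s_j}\Big),$$
and each probability is at least $1/2$.

Let $x$ lie in the middle half of $[1+(j-1)/B,\,1+j/B]$. The terms before $j$ are negative and the terms after $j$ are positive. Term $j$ is negative exactly when $v_j=0$, and it contributes at least $1/(32B^2)$ in absolute value. So the choice of whether $a\ge j$ is a guess of $v_j$, and a wrong guess loses at least $1/(32B^2)$.

These middle halves have total probability at least $e^{-2}/2$. For all other $x$ the conditional regret is nonnegative. The regret averaged over the bits is therefore at least a constant times $T/B^2$, which has order $T^{1/3}$.

Now let $X_2$ be exponential with mean $\varepsilon$. This raises $\mathrm{OPT}$ by at most $\varepsilon$. Any scheme for the new instance can be run on the old one at no greater cost, by simulating $X_2$. The lower bound thus falls by at most $T\varepsilon$. Also $\psi(5)\le5\varepsilon$, since $\Delta^\circ\le4+X_2$. A small enough $\varepsilon$ proves (i).

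(ii) Let $(R_1,X_1)=(0,1)$ and $X_2=0$. Let $R_2=1/2$ with probability $1/2\pm\varepsilon$, and $R_2=4$ otherwise. Stopping at once costs $1$, waiting until time $1/2$ costs $1\mp\varepsilon$, and other deadlines are dominated. With $\varepsilon=1/(8\sqrt T)$, the divergence is at most $18\varepsilon^2\le1/(2T)$. The average regret is at least $T\varepsilon/4$.

(iii) Each server has $(R_i,X_i)=(0,1)$ with probability $1-1/n$. Otherwise $R_i=1/2$, and $X_i$ is $0$ with probability $1/2\pm\varepsilon$ and $1$ with the remaining probability. The sign is the $i$-th bit. With $\varepsilon=\sqrt{n/T}/8$, flipping a bit gives divergence at most $18\varepsilon^2/n\le1/(2T)$.

With probability at least $1/e$, exactly one server is outstanding after time $0$. The user then faces the decision in (ii) for that server's bit. The average regret is at least $T\varepsilon/(4e)$. ∎

*Remark.* Parts (i) and (ii) show that Theorems 1 and 2 are optimal over their classes, up to powers of $\ln T$. The instance in (i) hides a monotone function in the response times, and its exponent is the one familiar from monotone density estimation [17].

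## VIII. Extensions

**Unknown time scale.** A nonnegative variable $\xi$ is *new better than used* (NBU) if $\mathbb P(\xi>x+y)\le\mathbb P(\xi>x)\,\mathbb P(\xi>y)$ for all $x,y\ge0$. Constant, exponential, uniform and Erlang variables are NBU, and the class is closed under sums and minima of independent variables [18]. So $\Delta^\circ$ is NBU for Poisson updates with any of the three response time families of [2], even with different parameters at every server.

**Corollary 1.** *In the model of Section II, suppose that $\Delta^\circ$ is NBU and $\mathrm{OPT}>0$. Without knowing $d$, and for every $n$, the user can achieve an expected average AoI of at most*

- *$\big(1+O(T^{-2/3}\ln^4T)\big)\,\mathrm{OPT}$ under stationary updates and logging;*
- *$\big(1+O(T^{-1/2}\ln^3T)\big)\,\mathrm{OPT}$ under cancellation.*

*Proof.* Stop the first $\ell_0=\lceil2\log_2T\rceil$ requests at time $\rho$. Each has AoI between its $\Delta^\circ$ and $2\Delta^\circ$. In particular, $\mu=\mathbb E\Delta^\circ$ satisfies $\mu\le\mathrm{OPT}\le2\mu$. Let $d$ be the sum of these AoIs, and run Scheme 1 or 2 on the remaining requests.

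An NBU variable with positive mean has no atom at zero, so $d>0$ almost surely. Also $\mathbb Ed\le2\ell_0\mu$. One copy of $\Delta^\circ$ exceeds an independent copy with probability at most $1/2$. By the NBU property, a fresh copy therefore exceeds $d$ with probability at most $2^{-\ell_0}\le T^{-2}$.

Markov's inequality and the NBU property give $\mathbb P(\Delta^\circ>2j\mu)\le2^{-j}$, so $\mathbb E(\Delta^\circ)^2\lesssim\mu^2$. By Cauchy–Schwarz, $\mathbb E\psi(d)\lesssim\mu/T$. Now apply Theorem 1 or 2 given $d$. The first $\ell_0$ requests add regret at most $\ell_0\mu$. ∎

**Exponential utility.** Scheme 2 also applies to the utility $e^{-a\Delta}$ of [3], with no time scale or tail term. Take $1/a$ as the time unit, map each age $x$ to $1-e^{-x}$, and use
$$c_t(y)=1-e^{-t\delta}\big(1-(y\wedge x_t)\big).$$
Slotting and stopping by time $D$ lose at most $2/T$ per request. These costs lie in $[0,1]$, depend on $y$ only through $y\wedge x_t$, are non-decreasing and $1$-Lipschitz in $y$, and rise by at most $\delta$ per slot. The proof of Theorem 2 uses nothing else about them. Hence, under cancellation, the utility regret against the best stopping rule is $O(\sqrt T\ln^2T)$ for every $n$.

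## IX. Conclusion

With independent ages and response times, and i.i.d. requests, the optimal waiting rule of the Pull model can be learned at a rate that does not depend on the number of servers. Given a suitable time scale, and up to powers of $\ln T$, the minimax regret is $T^{1/3}$ for stationary updates with logging, and $\sqrt T$ for arbitrary ages under either kind of feedback.

Two questions remain open. For stationary updates with cancellation, our bounds place the exponent between $1/3$ and $1/2$ without determining it. We also have not shown that these rates can be reached in time polynomial in $n$.
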